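\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,scale={0.72,0.76}]{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}
\newcommand{\cY}{\mathcal Y}

\title{Counting the absorbing states of Q-learning with memory:\\ an entropy criterion for collusion in many markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The absorbing states of Q-learning with memory are the pure strategy profiles that solve all players' Bellman equations with strict inequalities. We count them when the players meet in many copies of one market and the memory length is fixed, and we determine what a uniformly chosen absorbing state pays. Consider a symmetric game with a full-dimensional payoff set and a common punishment profile. Under an explicit entropy condition, almost every absorbing state gives every player, after almost every history, an equal share of the cartel profit up to an error $O(1-\delta)$, where $\delta$ is the discount factor. With memory one, the condition holds for the standard prisoner's dilemma and for the fifteen-price logit duopoly. In continuous pricing games it holds for any number of firms and any memory length once the price grid is fine enough. For asymmetric two-player games with patient players, analogous conditions select an explicit efficient bargaining solution. For two players, an idealized and very slow batch Q-learning algorithm with random restarts makes the same selection.
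\end{abstract}

\newpage
\section{Introduction}

Pricing is increasingly left to learning algorithms, and simulations show that Q-learners that remember a single period can settle on prices far above the competitive level \cite{Calvano2020}. To assess this risk one needs to know where such algorithms can come to rest, and how many of these resting points are collusive.

The resting points, or absorbing states, are the pure strategy profiles in which every player takes the unique optimal action after every remembered history. Usui and Ueda \cite{Usui2021} found the symmetric ones for the prisoner's dilemma (PD) with memory one. Meylahn and Janssen \cite{Meylahn2022} listed all of them for the PD, the stag hunt and the hawk-dove game. They also recorded which of them lead to cooperation, as a step towards a likelihood of collusion. Some memory-two examples are given in \cite{Ueda2023}. Enumeration cannot go much further: a duopoly with fifteen prices and memory one has $15^{450}$ strategy pairs.

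For large games, the available results are folk theorems. Patient players can sustain a wide range of payoffs \cite{Fudenberg1986}, even with memory one if the action sets are rich \cite{Barlo2009}, and even with bounded memory and essentially strict incentives \cite{Mailath2011}. Strict equilibria with bounded memory are also local attractors of learning \cite{Askenazi2024}. These results do not say which payoffs are common. Analytical results on the likelihood of cooperation among Q-learners with memory have concentrated on games with two actions \cite{Meylahn2025,Martucci2026,Liu2026}.

This article determines how the absorbing states of a large game are distributed over payoffs. We fix a stage game with $N$ players and $k$ actions each, and a memory length $m\geq1$. The players meet in $d$ copies of this game, as firms do when their algorithms price many products at once, and we let $d$ grow. The answer is governed by the functions
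\begin{equation}
\label{eq:Jintro}
J_i(t)=\min\big\{mD(\rho\|\lambda)+D(\rho_{-i}\|\lambda_{-i}):\ \rho\text{ gives player $i$ a mean payoff of at least }t\big\},
\end{equation}
where $\rho$ is a distribution on the action profiles of one market, $\lambda$ is the uniform distribution and $D$ is relative entropy.

Suppose that the game is symmetric, that its payoff set has full dimension, and that some action profile holds all players below the equal share $R$ of the largest total payoff. Our main result, Theorem \ref{thm:sym}, states that if
\begin{equation}
\label{eq:condintro}
J_i(R)<\log k,
\end{equation}
then almost every absorbing state pays every player $R+O(1-\delta)$ after almost every history. The fraction of exceptional absorbing states is doubly exponentially small in $d$, although a folk theorem holds in the same model. With memory one, \eqref{eq:condintro} holds for the PD with payoffs $5,3,1,0$ and for the duopoly of \cite{Calvano2020}. Under analogous conditions, the typical absorbing state of an asymmetric two-player game with patient players approximately maximizes $\min_iJ_i(w_i)$ over the feasible and individually rational payoffs $w$ (Theorem \ref{thm:two}). In both cases we also find the asymptotic number of absorbing states (Theorem \ref{thm:count}).

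The effect comes from the requirement of optimality off the path of play. A profile must prescribe some continuation after every history. A continuation is forbidden if it would make the deviation leading to that history profitable. The more the players earn in equilibrium, the fewer deviations tempt them and the more continuations are allowed. Since these choices multiply across histories, the most profitable equilibria outnumber all the others.

Studying a typical equilibrium by counting goes back at least to Berg and Weigt \cite{Berg1999}, who treated mixed equilibria of random one-shot games by the replica method. Efficiency has been derived from evolutionary stability in repeated games \cite{Fudenberg1990}, and from learning rules that favor high payoffs in one-shot games \cite{Pradelski2012}. Our selection uses no comparison of payoffs across equilibria. The theory of multimarket contact asks when linking markets makes collusion sustainable \cite{Bernheim1990,Matsushima2001}, and linked memory-one strategies promote the evolution of cooperation in \cite{Donahue2020}. We show that linking also changes which equilibria are numerous.

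Our results concern the uniform distribution on absorbing states and one algorithm whose outcome can be compared with it. They do not describe the basins of attraction of ordinary Q-learning. When \eqref{eq:condintro} fails, we prove only a lower bound on the typical payoff.

Section \ref{sec:setting} defines the model. Section \ref{sec:method} develops upper and lower bounds on the number of absorbing states, and Section \ref{sec:results} derives the theorems and applies them to specific games. Section \ref{sec:batch} treats the learning algorithm, and Section \ref{sec:conclusion} concludes.

\section{Setting}
\label{sec:setting}

\subsection{Model}

There are $N\geq2$ players. In a single market each player chooses from a set $A$ of $k\geq2$ actions, and player $i$ receives $r_i(a)\in[0,1]$ at the profile $a\in A^N$. We write $\lambda$ for the uniform distribution on $A^N$, $\bar r_i$ for the mean of $r_i$ under $\lambda$, and $r_i^+$ for the maximum of $r_i$.

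The players meet in $d$ markets. An action is then an element of $X=A^d$, and an action profile $z\in Z=X^N$ specifies a profile $z^j\in A^N$ for each market $j$. The payoff is
\begin{equation}
u_i(z)=\frac1d\sum_{j=1}^d r_i(z^j).
\end{equation}
The players remember the last $m$ action profiles. To keep the states of the game apart from the absorbing states of learning, we call an element $h=(z(1),\dots,z(m))$ of $\cH=Z^m$ a \emph{history}. We put $u(h)=u(z(m))$. The \emph{successors} of $h$ are the histories $hz=(z(2),\dots,z(m),z)$ with $z\in Z$. Throughout,
\begin{equation}
n=|X|=k^d,\qquad M=n^{N-1},\qquad K=|\cH|=n^{Nm}.
\end{equation}

Let $\cF\subset\mathbb R^N$ be the convex hull of the vectors $r(a)$. Let $v_i(a)=\max_{a_i'}r_i(a_i',a_{-i})$, and define
\begin{equation}
\cG=\{w\in\operatorname{int}\cF:\ \text{there is an $a\in A^N$ with }w_i>v_i(a)\text{ for all }i\}.
\end{equation}
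For two players one can always take for $a$ the profile in which each minmaxes the other. In that case $\cG$ consists of the interior feasible payoffs above the pure minmax values.

\begin{assumption}
\label{ass}
Some $w\in\cG$ satisfies $w_i>\bar r_i$ for all $i$.
\end{assumption}

Logarithms are natural and distances are taken in the maximum norm. The symbols $o(\cdot)$ and $O(\cdot)$ refer to $d\to\infty$. They are always uniform in the discount factor, over the stated range.

\subsection{Learning}

A pure strategy of player $i$ is a map $f_i:\cH\to X$. Given the strategies $f_{-i}$ of the others and a discount factor $\delta\in(0,1)$, the Q-values of player $i$ are the unique solution of the Bellman equations
\begin{equation}
\label{eq:bellman}
Q_i(h,x)=(1-\delta)u_i(z)+\delta\max_{x'\in X}Q_i(hz,x'),\qquad z=(x,f_{-i}(h)).
\end{equation}
Against fixed opponents, Q-learning with suitable step sizes converges to this solution if every pair $(h,x)$ is sampled infinitely often \cite{Watkins1992}. As in \cite{Usui2021,Meylahn2022}, a profile $f=(f_1,\dots,f_N)$ is an \emph{absorbing state} if $f_i(h)$ is the unique maximizer of $Q_i(h,\cdot)$ for all $i$ and $h$. These are the subgame-perfect equilibria with memory $m$ and strict incentives. We denote the set of absorbing states by $\cA$.

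A profile $f$ moves the history by the map $\Phi(h)=hf(h)$. Its discounted average payoff after $h$ is
\begin{equation}
V(h)=(1-\delta)\sum_{s\geq0}\delta^su(\Phi^{s+1}h)\in\cF .
\end{equation}

\begin{definition}
A set $\cU\subset\mathbb R^N$ is \emph{typical for $\delta\geq\delta_0$} if for every $\kappa>0$ there is a $d_0$ with the following property. For all $d\geq d_0$ and all $\delta\in[\delta_0,1)$, the set $\cA$ is nonempty, and all but a fraction $e^{-K/n}$ of the absorbing states satisfy $V(h)\in\cU$ for all but $\kappa K$ histories $h$.
\end{definition}

Note that $K/n\geq k^d$.

\section{Method}
\label{sec:method}

\subsection{Self-consistent solutions}

For a profile $f$, put
\begin{equation}
\label{eq:W}
W(h)=(1-\delta)u(h)+\delta V(h),\qquad\text{so that}\qquad V(h)=W(\Phi h).
\end{equation}
An \emph{$i$-line} is a set of $n$ histories that agree in everything except the most recent action of player $i$. There are $K/n$ such lines, and the successors of any history form a union of $M$ of them.

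\begin{lemma}
\label{lem:lines}
Let $E=\Phi(\cH)$. The profile $f$ is absorbing if and only if $W_i(h)<W_i(e)$ whenever $e\in E$ and $h\neq e$ lie on a common $i$-line. In that case every line contains at most one point of $E$.
\end{lemma}

\begin{proof}
Define $\tilde Q_i(h,x)=W_i(hz)$ with $z=(x,f_{-i}(h))$. As $x$ varies, $hz$ runs through the $i$-line of $\Phi h$. The stated condition therefore says that $f_i(h)$ is always the unique maximizer of $\tilde Q_i(h,\cdot)$. If it holds, the maximum is $V_i(h)$, so $\tilde Q_i$ solves \eqref{eq:bellman} and $f$ is absorbing. Conversely, if $f$ is absorbing, iterating \eqref{eq:bellman} gives $\max_xQ_i(h,x)=V_i(h)$, and hence $Q_i=\tilde Q_i$. Finally, $W_i$ has at most one strict maximum on an $i$-line.
\end{proof}

In a single two-player, two-action game with memory one, $E$ thus lies in $\{CC,DD\}$ or in $\{CD,DC\}$. The players act alike after every history, or oppositely after every history. Up to the labeling of the two mixed histories, these are the symmetry classes found by enumeration in \cite{Meylahn2022}. Related correspondences between the strategies of the two players appear in \cite{Abreu1988,Kalai1988}.

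\subsection{The cost of temptation}

For a distribution $\rho$ on $A^N$, let $\rho(r_i)$ be the mean of $r_i$ and let $\rho_{-i}$ be the marginal on the actions of the other players. As in \eqref{eq:Jintro}, define
\begin{equation}
C_i(\rho)=mD(\rho\|\lambda)+D(\rho_{-i}\|\lambda_{-i}),\qquad J_i(t)=\min_{\rho(r_i)\geq t}C_i(\rho)\quad(t\leq r_i^+).
\end{equation}
The function $J_i$ is finite, convex and lower semicontinuous on $(-\infty,r_i^+]$, and hence continuous there. It vanishes exactly for $t\leq\bar r_i$, so it is strictly increasing on $[\bar r_i,r_i^+]$.

We will see that $e^{-dJ_i(t)}$ is, to exponential order, the smallest fraction of continuations that must be forbidden if player $i$ earns $t$. The next lemma supplies the relative values of histories that achieve this. It is a Chernoff bound, with a tilting of the kind used for error exponents in coding theory \cite{Gallager1965}.

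\begin{lemma}
\label{lem:potential}
For every $t<r_i^+$ there is a function $g_i:\cH\to[-m,m]$, constant on $i$-lines, such that for independent uniform $h\in\cH$ and $z\in Z$,
\begin{equation}
\mathbb P\big(u_i(h)+g_i(hz)-g_i(h)\geq t\big)\leq e^{-dJ_i(t)}.
\end{equation}
\end{lemma}

\begin{proof}
For $t\leq\bar r_i$ take $g_i=0$. Otherwise, for $\beta>0$ define
\[
\psi(a_{-i})=\frac{m}{(m+1)\beta}\log\Big(\frac1k\sum_{a_i\in A}e^{\beta r_i(a)/m}\Big),\qquad \phi(a)=\frac{r_i(a)-\psi(a_{-i})}{m}.
\]
Then $0\leq\psi\leq1/2$ and $|\phi|\leq1/m$. The average of $e^{\beta\phi}$ over $a_i$ is $e^{\beta\psi}$, so the two functions have the same mean $\Gamma$ under $\lambda$. The distribution $\rho^\beta=\lambda e^{\beta\phi}/\Gamma$ has marginal $\rho^\beta_{-i}=\lambda_{-i}e^{\beta\psi}/\Gamma$. Consequently every $\rho$ satisfies
\begin{equation}
\label{eq:gibbs}
C_i(\rho)-\beta\rho(r_i)+(m+1)\log\Gamma=mD(\rho\|\rho^\beta)+D(\rho_{-i}\|\rho^\beta_{-i})\geq0,
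\end{equation}
with equality for $\rho=\rho^\beta$.

As $\beta\to0$ we have $\rho^\beta(r_i)\to\bar r_i$. Comparing \eqref{eq:gibbs} for $\rho^\beta$ and for a point mass at a maximizer of $r_i$ shows that $\beta(r_i^+-\rho^\beta(r_i))$ is bounded. So $\rho^\beta(r_i)\to r_i^+$ as $\beta\to\infty$, and we can choose $\beta$ with $\rho^\beta(r_i)=t$. Then
\begin{equation}
\label{eq:dual}
J_i(t)\leq C_i(\rho^\beta)=\beta t-(m+1)\log\Gamma .
\end{equation}

Let $\bar\phi(z)$ and $\bar\psi(z)$ be the averages of $\phi$ and $\psi$ over the markets of $z$, and put
\[
g_i(h)=\bar\psi(z(m))-\sum_{l=1}^{m-1}l\,\bar\phi(z(l)).
\]
This function is bounded by $m$ and constant on $i$-lines. Since $u_i=m\bar\phi+\bar\psi$,
\[
u_i(h)+g_i(hz)-g_i(h)=\sum_{l=1}^m\bar\phi(z(l))+\bar\psi(z).
\]
Multiplied by $d$, the right-hand side is a sum of $(m+1)d$ independent terms, each with exponential moment $\Gamma$ at $\beta$. Markov's inequality bounds the probability by $e^{-\beta dt}\Gamma^{(m+1)d}$, and \eqref{eq:dual} completes the proof.
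\end{proof}

\subsection{Absorbing states with low payoffs}

The upper bound rests on the following observation. Along a sequence of profiles that all pay a player more than the equilibrium does, the value promised to that player must keep falling. It cannot do so around a cycle.

\begin{proposition}
\label{prop:upper}
Fix a player $i$, a number $\kappa\in(0,1]$, and $0\leq t\leq t'\leq r_i^+$ with $J_i(t')<\log k$. Suppose that $\delta^mt'\geq t$ or that $t'=r_i^+$. Then the number of absorbing states with $V_i(h)\leq t$ for at least $\kappa K$ histories is at most
\begin{equation}
M^K\exp\big(-Ke^{-d(J_i(t')+o(1))}\big).
\end{equation}
\end{proposition}

\begin{proof}
Call the pair $(E,\Phi|_E)$ the \emph{core} of an absorbing state. It determines $W$ on $E$. To specify a core we choose, on each $i$-line, either nothing or one point together with its successor. The number of cores is therefore at most
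\begin{equation}
\label{eq:cores}
(1+n^{N+1})^{K/n}=\exp\big(O(dK/n)\big).
\end{equation}
Fix a core. Every history has at most $M$ successors in $E$. Call $e\in E$ \emph{low} if $W_i(e)\leq t$, and put $\alpha=e^{-2/\kappa}$. We must count the absorbing states with this core in which $\Phi$ sends at least $\kappa K$ histories to low points.

\emph{Case 1: fewer than $\alpha K/n$ points are low.} Let $\alpha_hM$ be the number of low successors of $h$. Each history is a successor of $nM$ histories, so the average of $\alpha_h$ is less than $\alpha$. Give each low choice of $\Phi h$ the weight $1/\alpha$ and each other choice the weight $1$. Every map that we count has total weight at least $\alpha^{-\kappa K}$, so their number is at most
\[
\alpha^{\kappa K}\prod_{h\in\cH}M\Big(1+\frac{\alpha_h}{\alpha}\Big)\leq M^K\alpha^{\kappa K}e^K=M^Ke^{-K}.
\]

\emph{Case 2: at least $\alpha K/n$ points are low.} Let $\chi(h)=W_i(e)$ if the $i$-line through $h$ contains $e\in E$, and let $\chi(h)=\infty$ if it contains no such point. For a successor $h'$ of $h$, call the pair $(h,h')$ \emph{blocked} if $\chi(h')=\infty$ or
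\begin{equation}
(1-\delta)u_i(h)+\delta\chi(h')\geq\chi(h).
\end{equation}
If $h\notin E$, then $(h,\Phi h)$ is not blocked, by \eqref{eq:W} and Lemma \ref{lem:lines}. Let $p(h)$ be the fraction of successors of $h$ that give a blocked pair, and let $p$ be the average of $p(h)$ over $\cH$. Blocking depends on $h'$ only through its $i$-line, so there are at most $M(1-p(h))$ choices for $\Phi h$. As $|E|\leq K/n$, the number of absorbing states with this core is at most
\begin{equation}
\label{eq:case2}
M^K\exp(-Kp+K/n).
\end{equation}

It remains to bound $p$ from below. Let $\rho$ attain the minimum in $J_i(t')$. Round its masses down to multiples of $1/d$ and put the remainder on a maximizer of $r_i$. Let $\cT\subset Z$ be the set of profiles with this empirical distribution over the markets. Then $u_i\geq t'$ on $\cT$. By Stirling's formula, a uniform element $\zeta$ of $\cT$ has density at most $e^{d(D(\rho\|\lambda)+o(1))}$ with respect to the uniform distribution on $Z$. Its projection $\zeta_{-i}$ is uniform on the elements of $X^{N-1}$ with the marginal empirical distribution, so it has density at most $e^{d(D(\rho_{-i}\|\lambda_{-i})+o(1))}$.

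Draw $\xi(1),\dots,\xi(m)$ uniformly from $Z$ and $\zeta(1),\dots,\zeta(m+1)$ uniformly from $\cT$, all independently. Let $h_0,\dots,h_{2m+1}$ be the consecutive windows of length $m$ in the sequence
\[
\xi(1),\dots,\xi(m),\quad\zeta(1),\dots,\zeta(m+1),\quad\zeta(1),\dots,\zeta(m).
\]
Thus $h_{2m+1}=h_m$. With probability at least $\alpha$ we have $\chi(h_0)\leq t$. We claim that some pair $(h_s,h_{s+1})$ is then blocked.

Suppose not. Then all $\chi(h_s)$ are finite, and hence at most $r_i^+$. Since $u_i\geq0$, we also have $\chi(h_m)\leq\delta^{-m}t$. Under either hypothesis of the proposition, $\chi(h_m)\leq t'$. If $s\geq m$ and $\chi(h_s)\leq t'$, then $u_i(h_s)\geq\chi(h_s)$, and so $\chi(h_{s+1})<\chi(h_s)$. By induction $\chi(h_{2m+1})<\chi(h_m)$, a contradiction.

Hence for some fixed $s$ the pair $(h_s,h_{s+1})$ is blocked with probability at least $\alpha/(2m+1)$. This event depends on $m$ consecutive profiles and on the actions of the players other than $i$ in the next profile. Any $m+1$ consecutive terms of the sequence are independent. The joint density of these variables with respect to the uniform distribution is therefore at most $e^{d(C_i(\rho)+o(1))}$, which gives
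\[
p\geq\frac{\alpha}{2m+1}\,e^{-d(J_i(t')+o(1))}.
\]
Because $J_i(t')<\log k$ and $n=k^d$, the terms of order $dK/n$ in \eqref{eq:cores} and \eqref{eq:case2} are negligible. Summing over the cores proves the proposition.
\end{proof}

\subsection{Constructing absorbing states}

We now build a matching family of absorbing states. Two ingredients are standard: a finite phase of mutual punishment \cite{Fudenberg1986}, and the use of small changes in the actions to record the current phase \cite{Barlo2009}. The additional step is to give nearly every line a point whose value follows Lemma \ref{lem:potential}.

\begin{proposition}
\label{prop:lower}
Fix $0<\varepsilon\leq\sigma\leq1$, a vector $w$ and a profile $a\in A^N$. Suppose that $\cF$ contains the closed ball of radius $\varepsilon$ around $w$, that $w_i\geq v_i(a)+\sigma$ for all $i$, and that
\begin{equation}
\label{eq:patience}
1-\delta\leq\frac{\min\{\varepsilon,\sigma^2\}}{72(m+1)}.
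\end{equation}
Let $\theta=\min\{\log k,\ \min_iJ_i(w_i-\varepsilon)\}$. For all $d$ above a bound that does not depend on $\delta$, there are at least
\begin{equation}
M^K\exp\big(-O(d)Ke^{-d\theta}\big)
\end{equation}
absorbing states in which $V(h)$ is within $\sigma$ of $w$ for every $h$.
\end{proposition}

In particular, every payoff in $\cG$ is approximately attained by some absorbing state when $\delta$ and $d$ are large.

\begin{proof}
Put $\eta=1-\delta$, $B=2m+2$, $T=\lceil2B/\varepsilon\rceil$, $T'=\lceil8B/\sigma\rceil$ and $s_j=1+\delta+\dots+\delta^{j-1}$. From \eqref{eq:patience} we get $\eta T\leq1/2$, $\eta T'\leq\sigma/4$ and $\eta m\leq\varepsilon/4$. Hence $\delta\geq1/2$ and
\begin{equation}
\label{eq:sT}
s_T\geq T/2\geq B/\varepsilon,\qquad s_{T'}\geq T'/2\geq4B/\sigma.
\end{equation}
Fix a finite set $\cY\subset[-B,B]^N$ that comes within $\varepsilon/8$ of every point of this cube.

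\emph{Step 1: special profiles.} We use $S=1+|\cY|T+T'$ special action profiles, linked by arrows as follows.
\begin{itemize}
\item A rest profile $c\to c$, with payoff $w+O(1/d)$.
\item For each $y\in\cY$, a chain $c(y,T)\to\dots\to c(y,1)\to c$, in which each $c(y,j)$ has payoff $w+y/s_T+O(1/d)$.
\item A punishment chain $b(T')\to\dots\to b(1)\to c$, in which each $b(j)$ plays $a$ in all but a bounded number of markets.
\end{itemize}
To construct them, give each special profile its own word of length $\lceil\log_kS\rceil$ over $A$, and let all players play this word in the first markets. Two special profiles then differ in the action of every player. In the remaining markets, $b(j)$ plays $a$. The other target payoffs lie in $\cF$ by \eqref{eq:sT}, and we realize them by rounding a convex combination of the vectors $r(a')$. The number $S$ depends on neither $d$ nor $\delta$, so all errors are uniform.

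\emph{Step 2: ordinary profiles.} Identify $X$ with $\mathbb Z/n\mathbb Z$ and call a profile \emph{balanced} if its $N$ actions sum to zero. There are $M$ balanced profiles, and every $z_{-i}$ extends to exactly one of them. Discard those that agree with a special profile in the actions of at least $N-1$ players. At most $NS$ are discarded, and we call the rest \emph{ordinary}. A history is special or ordinary if its last profile is. Let $E'$ be the set of all these histories. By construction, every line contains at most one point of $E'$.

\emph{Step 3: the strategies on $E'$.} After a special history, $f$ prescribes the next profile along the arrow. For an ordinary history $h$, let $g_i$ be given by Lemma \ref{lem:potential} with $t=w_i-\varepsilon$, and write $g=(g_1,\dots,g_N)$. The vector $(g(h)-u(h)+w)/\delta$ lies in $[-B,B]^N$. Choose $y\in\cY$ within $\varepsilon/8$ of it and set $f(h)=c(y,T)$.

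Now $\Phi$ maps $E'$ to itself, which determines $W$ on $E'$. The relative value $\omega=(W-u(c))/\eta$ satisfies $\omega(h)=u(h)-u(c)+\delta\omega(\Phi h)$. It vanishes on histories ending in $c$, and
\begin{align}
\omega(h)&=(s_j/s_T)\,y+o(1)&&\text{if $h$ ends in }c(y,j),\label{eq:om1}\\
\omega(h)&=-s_j\,(w-r(a))+o(1)&&\text{if $h$ ends in }b(j),\label{eq:om2}\\
\|\omega(h)-g(h)\|&\leq\varepsilon/8+o(1)&&\text{if $h$ is ordinary.}\label{eq:om3}
\end{align}

\emph{Step 4: the strategies off $E'$.} Let $h\notin E'$. Call a successor $h'\in E'$ of $h$ \emph{admissible} if
\begin{equation}
\label{eq:adm}
u_i(h)-u_i(c)+\delta\omega_i(h')<\omega_i(e)
\end{equation}
for every $i$ for which the $i$-line through $h$ contains a point $e\in E'$. If $\Phi h=h'$, then \eqref{eq:adm} says that $W_i(h)<W_i(e)$. By Lemma \ref{lem:lines}, every way of choosing an admissible $\Phi h$ for all $h\notin E'$ gives an absorbing state. Since $\|\omega\|\leq T'+o(1)$ on $E'$, its payoffs $V(h)=u(c)+\eta\,\omega(\Phi h)$ are within $\sigma/4+o(1)$ of $w$.

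For large $d$, the successor $h'=hb(T')$ is always admissible. Indeed, $w_i-r_i(a)\geq\sigma$, so $\omega_i(h')\leq-4B+o(1)$ by \eqref{eq:sT} and \eqref{eq:om2}. If $e$ does not end in a punishment profile, the right-hand side of \eqref{eq:adm} is at least $-B-o(1)$ and the left-hand side is at most $1-2B+o(1)$. If $e$ ends in $b(j)$, then
\[
u_i(h)-u_i(c)\leq v_i(a)-w_i+o(1)\leq-\sigma+o(1),
\]
while \eqref{eq:om2} gives $\delta\omega_i(h')\leq\omega_i(e)+\eta T'+o(1)$. As $\eta T'\leq\sigma/4$, \eqref{eq:adm} holds in both cases.

\emph{Step 5: counting.} Draw $h$ uniformly from $\cH$ and, independently, $z$ uniformly from the balanced profiles. Consider the event that $z$ is ordinary, that each of the $N$ lines through $h$ contains an ordinary history, and that
\[
u_i(h)+g_i(hz)-g_i(h)<w_i-\varepsilon\qquad\text{for all }i.
\]
Each $z_{-i}$ is uniform and $g_i(hz)$ does not depend on $z_i$. By Lemma \ref{lem:potential}, the event fails with probability at most
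\[
q=\frac{(N+1)NS}{M}+\sum_ie^{-dJ_i(w_i-\varepsilon)}=O(e^{-d\theta}).
\]
If it holds and $h\notin E'$, then $hz$ is admissible. To see this, use \eqref{eq:om3} and $g_i(e)=g_i(h)$: the left-hand side of \eqref{eq:adm} minus the right-hand side is at most $-\varepsilon+\eta m+\varepsilon/4+o(1)<0$.

Let $\nu(h)\in[1,M]$ be the number of admissible successors of $h$. We have shown that $\sum_{h\notin E'}(1-\nu(h)/M)\leq Kq$. By convexity, $\log(M/\nu)\leq2(1-\nu/M)\log M$ for $1\leq\nu\leq M$. Since $|E'|\leq K/n$,
\[
\prod_{h\notin E'}\nu(h)\geq M^{K-K/n}\exp(-2Kq\log M).
\]
The claim follows because $\log M=O(d)$ and $1/n\leq e^{-d\theta}$.
\end{proof}

\section{Results}
\label{sec:results}

\subsection{General games}

Let $\overline\cG$ be the closure of $\cG$ and define
\begin{equation}
\label{eq:Jstar}
J^*=\max_{w\in\overline\cG}\ \min_iJ_i(w_i).
\end{equation}
Under Assumption \ref{ass} this number is positive. For each player there is then a unique $t_i\in(\bar r_i,r_i^+]$ with
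\begin{equation}
J_i(t_i)=\min\{J^*,\log k\}.
\end{equation}

\begin{theorem}
\label{thm:general}
Under Assumption \ref{ass}, for every $\gamma>0$ there is a $\delta_0<1$ such that the set $\{w:\ w_i\geq t_i-\gamma\text{ for all }i\}$ is typical for $\delta\geq\delta_0$.
\end{theorem}

\begin{proof}
We may assume that $\gamma<t_i-\bar r_i$ for all $i$. Put $\theta_1=\max_iJ_i(t_i-\gamma/2)$, which is less than $\min\{J^*,\log k\}$.

Let $w^*$ attain the maximum in \eqref{eq:Jstar}. For some profile $a$, it lies in the closure of the open convex set $\{w\in\operatorname{int}\cF:\ w_i>v_i(a)\text{ for all }i\}$. Fix a closed ball in this set, with center $w^\circ$ and radius $\varepsilon_0\leq1$. For $\mu\in(0,1/2]$, the choice
\begin{equation}
\label{eq:choice}
w=(1-\mu)w^*+\mu w^\circ,\qquad\varepsilon=\mu\varepsilon_0,\qquad\sigma=\min_i\,(w_i-v_i(a))
\end{equation}
satisfies the conditions on $w$, $\varepsilon$ and $\sigma$ in Proposition \ref{prop:lower}. The exponent $\theta$ of that proposition tends to $\min\{J^*,\log k\}$ as $\mu\to0$. Fix $\mu$ so that $\theta>\theta_1$. Then choose $\delta_0$ so that \eqref{eq:patience} and $m(1-\delta)\leq\gamma/2$ hold for all $\delta\geq\delta_0$.

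Given $\kappa\in(0,1]$, let $\cB$ be the set of absorbing states in which, for some $i$, at least $\kappa K/N$ histories have $V_i(h)\leq t_i-\gamma$. Proposition \ref{prop:upper} applies with $t=t_i-\gamma$ and $t'=t_i-\gamma/2$. Together with Proposition \ref{prop:lower} it gives
\begin{equation}
\label{eq:compare}
|\cB|\leq M^K\exp\big(-Ke^{-d(\theta_1+o(1))}\big),\qquad|\cA|\geq M^K\exp\big(-O(d)Ke^{-d\theta}\big).
\end{equation}
Since $\theta_1<\theta\leq\log k$, we obtain $|\cB|/|\cA|\leq e^{-K/n}$ for large $d$.
\end{proof}

When $J^*<\log k$, the lower bounds $t_i$ determine the typical payoff in the two cases that follow.

\subsection{Symmetric games}

A game is symmetric if permuting the players permutes their payoffs. The functions $J_i$ then coincide, and we call them $J$. The cartel payoff is
\[
R=\max_{a\in A^N}\frac1N\sum_ir_i(a).
\]

\begin{theorem}
\label{thm:sym}
Suppose that the game is symmetric, that $\cF$ has nonempty interior, and that some profile $a$ has $v_i(a)<R$ for all $i$. If
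\begin{equation}
\label{eq:entropy}
J(R)<\log k,
\end{equation}
then there is a constant $c_0>0$, depending only on the stage game and $m$, such that for every $\gamma\in(0,1)$ the set
\[
\{w:\ |w_i-R|\leq\gamma\text{ for all }i\}
\]
is typical for $\delta\geq1-c_0\gamma$.
\end{theorem}

\begin{proof}
Averaging over permutations shows that $w^*=(R,\dots,R)$ lies in $\cF$. It lies in $\overline\cG$ because $\cF$ is the closure of its interior. The total payoff is not constant, since $\cF$ has full dimension, so $R>\bar r_i$ and Assumption \ref{ass} holds. Every feasible vector has a coordinate that is at most $R$. Hence $J^*=J(R)$, and $t_i=R$ by \eqref{eq:entropy}.

It suffices to treat small $\gamma$. In the proof of Theorem \ref{thm:general}, use this $w^*$, the given $a$ and $\mu=\gamma/8$. Then $w_i-\varepsilon\geq R-\gamma/4$, so $\theta\geq J(R-\gamma/4)>\theta_1$. In \eqref{eq:choice}, $\varepsilon$ is proportional to $\gamma$ and $\sigma\geq\frac12\min_i(R-v_i(a))$. The conditions on $\delta$ therefore hold when $1-\delta$ is at most a constant times $\gamma$.

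Finally, $\sum_iV_i(h)\leq NR$. If all $V_i(h)$ are at least $R-\gamma$, they are all at most $R+N\gamma$. Replacing $\gamma$ by $\gamma/N$ completes the proof.
\end{proof}

\subsection{Two-player games}

\begin{theorem}
\label{thm:two}
Let $N=2$, and suppose that Assumption \ref{ass} holds and that $J^*<\log k$. Let $\cG^*$ be the set of maximizers in \eqref{eq:Jstar}. Every point of $\cG^*$ is weakly Pareto efficient in $\cF$. For every $\gamma>0$ there is a $\delta_0<1$ such that the $\gamma$-neighborhood of $\cG^*$ is typical for $\delta\geq\delta_0$.
\end{theorem}

\begin{proof}
By convexity, $\overline\cG$ is the set of feasible payoffs that give both players at least their pure minmax value. A feasible vector that is better for both players than a point of $\cG^*$ would thus lie in $\overline\cG$ and have a larger value in \eqref{eq:Jstar}, which is impossible.

Against a pure strategy, a player can secure the minmax value in every market and every period. So $V(h)\in\overline\cG$ in every absorbing state. Moreover $\cG^*=\{w\in\overline\cG:\ w_i\geq t_i\text{ for }i=1,2\}$. By compactness, the set $\{w\in\overline\cG:\ w_i\geq t_i-\gamma'\text{ for }i=1,2\}$ lies in the $\gamma$-neighborhood of $\cG^*$ when $\gamma'$ is small. Apply Theorem \ref{thm:general} with $\gamma'$.
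\end{proof}

The set $\cG^*$ is convex and has no point with $w_i>t_i$ for both players. It is therefore a single point unless $\cF$ has an edge parallel to an axis. Counting thus leads to an egalitarian bargaining solution, in which each player's payoff is measured on the scale $J_i$.

\subsection{The number of absorbing states}

\begin{theorem}
\label{thm:count}
Under the hypotheses of Theorem \ref{thm:sym} or of Theorem \ref{thm:two}, for every $\gamma>0$ there are $\delta_0<1$ and $d_0$ such that, for $\delta\geq\delta_0$ and $d\geq d_0$,
\begin{equation}
M^K\exp\big(-Ke^{-d(J^*-\gamma)}\big)\leq|\cA|\leq M^K\exp\big(-Ke^{-d(J^*+\gamma)}\big).
\end{equation}
\end{theorem}

\begin{proof}
The lower bound is Proposition \ref{prop:lower} with the choice \eqref{eq:choice} and $\mu$ small. For the upper bound, the last two proofs show that every history of an absorbing state has $V_i(h)\leq t_i$ for some $i$. For some $i$ this holds at $K/N$ or more histories. Apply Proposition \ref{prop:upper} with $t=t_i$. If $t_i=r_i^+$, take $t'=t_i$. Otherwise take $t'>t_i$ with $J_i(t')<\min\{J^*+\gamma,\log k\}$, and take $\delta$ close to one.
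\end{proof}

For two players $M^K$ is the number of strategies of one player. The logarithm of the number of absorbing states is thus asymptotically half that of the number of strategy pairs.

The bound $d_0$ never depends on $\delta$, so the theorems also describe long-run play. For fixed $d$, the set $\cA$ is constant for $\delta$ close to one, because it is defined by finitely many inequalities between rational functions of $\delta$. As $\delta\to1$, $V(h)$ tends to the average payoff on the cycle that play eventually enters. Theorems \ref{thm:general}--\ref{thm:two} therefore hold for these cycle averages and this limiting set of absorbing states.

\subsection{Prisoner's dilemma}

Let $m=1$. Normalize the temptation to $1$ and the sucker's payoff to $0$. Mutual cooperation pays $\mathsf r$ and mutual defection pays $\mathsf p$, with $1>\mathsf r>\mathsf p>0$. Then $R=\max\{\mathsf r,1/2\}$, the set $\cF$ has nonempty interior, and $a=(D,D)$ has $v_i(a)=\mathsf p<R$.

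To check \eqref{eq:entropy}, let $\rho$ be the distribution under which player $i$ cooperates with probability $1/3$ and the opponent independently cooperates with probability $7/8$. With $H$ the binary entropy,
\begin{equation}
\label{eq:test}
C_i(\rho)=3\log2-2H(1/8)-H(1/3)<0.690<\log2,\qquad\rho(r_i)\geq\frac{7(2+\mathsf r)}{24}.
\end{equation}
The last expression is at least $R$ when $\mathsf r\leq14/17$. So Theorem \ref{thm:sym} applies to every PD with $\mathsf r\leq14/17$. In every remaining PD, Theorem \ref{thm:general} applies with $t_i\geq7R/8$.

The standard payoffs $5,3,1,0$ correspond to $\mathsf r=3/5$ and $\mathsf p=1/5$. In a single market with $\delta>1/2$, the absorbing states are All-D and Grim Trigger \cite{Meylahn2022}. Only one of the eight pairs of an absorbing state and an initial history leads to cooperation. If the markets are played separately, a random absorbing state and history therefore give cooperation in one eighth of them on average. If they are linked, the frequency of mutual cooperation tends to one in probability as $d\to\infty$ and $\delta\to1$.

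\subsection{Hawk-dove and stag hunt}

Again let $m=1$. In the hawk-dove game, normalize the temptation to $1$ and the payoff of mutual defection to $0$. A lone cooperator receives $\mathsf s$, with $1>\mathsf r>\mathsf s>0$. Now $R=\max\{\mathsf r,(1+\mathsf s)/2\}$, the set $\cF$ has nonempty interior, and $v_i(D,D)=\mathsf s<R$. The distribution in \eqref{eq:test} has mean $(14+7\mathsf r+\mathsf s)/24$. Theorem \ref{thm:sym} therefore applies whenever $\mathsf r\leq14/17$ and $\mathsf s\leq1/2$.

In the stag hunt, $R$ is the largest payoff and is attained only at $(C,C)$. Hence $J(R)=3\log2$ and \eqref{eq:entropy} fails. Here we obtain only the lower bound of Theorem \ref{thm:general}.

\subsection{Pricing games}

Consider a symmetric game with continuous profits on a compact interval of prices. Suppose that its feasible set has nonempty interior, that some price profile holds every firm below the cartel payoff, and that some price profile gives one firm more than the cartel payoff. In the usual models of price competition with differentiated products, the competitive equilibrium provides the first profile and undercutting the cartel provides the second.

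Restrict prices to $k$ equally spaced values. The first two properties persist for large $k$ by continuity. There is also a fixed box of price profiles on which firm $i$ earns more than the cartel payoff. The uniform distribution $\rho$ on the grid points of this box has $C_i(\rho)$ bounded as $k\to\infty$. So \eqref{eq:entropy} holds for large $k$. For any number of firms and any memory length, Theorem \ref{thm:sym} thus applies to all sufficiently fine grids.

The grid of \cite{Calvano2020} is already fine enough for memory one. There
\[
r_1(x,y)=\frac{(x-1)\,e^{4(2-x)}}{1+e^{4(2-x)}+e^{4(2-y)}},
\]
with fifteen equally spaced prices from about $1.428$ to $1.970$, and $0.33<R<0.34$. The lowest price holds the opponent below $0.21$. Let $\rho$ be uniform on the pairs in which firm $1$ uses one of the ten lowest prices and firm $2$ one of the five highest. Direct evaluation gives $\rho(r_1)>0.37$, while
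\[
C_1(\rho)=\log\tfrac{15}{10}+2\log\tfrac{15}{5}=\log13.5<\log15.
\]

\section{Sample batch Q-learning with restarts}
\label{sec:batch}

We now give a decentralized algorithm for two players that selects the same payoffs. We use the idealization of \cite{Meylahn2022}, in which strategies are held fixed during a batch and each player ends the batch with the exact solution of \eqref{eq:bellman}.

Both players start from independent uniformly random strategies. After a batch, player $i$ is \emph{content} if $f_i(h)$ is the unique maximizer of $Q_i(h,\cdot)$ for every $h$. A content player keeps its strategy. Any other player draws a new one uniformly, for instance by refilling its acting Q-table with independent uniform entries. This is the satisficing principle of \cite{Foster2006,Yongacoglu2023}. The rule has no aspiration level and does not use the opponent's payoffs.

\begin{theorem}
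\label{thm:learning}
Let $N=2$ and suppose that Assumption \ref{ass} holds. For all $\gamma,\kappa>0$ there are $\delta_0<1$ and $d_0$ such that, for $\delta\geq\delta_0$ and $d\geq d_0$, the algorithm almost surely reaches an absorbing state. With probability at least $1-e^{-K/n}$, this state has $V_i(h)\geq t_i-\gamma$ for both players at all but $\kappa K$ histories.
\end{theorem}

If $J^*<\log k$, the proofs of Theorems \ref{thm:sym} and \ref{thm:two} show that these payoffs are close to $\cG^*$, which is the cartel payoff in a symmetric game.

\begin{proof}
Take $\delta_0$ and $\cB$ from the proof of Theorem \ref{thm:general}. Let $L=M^K$ be the number of strategies of one player, and let $P=|\cA|$. Against a given strategy, a player is content with at most one strategy. Distinct absorbing states therefore differ in both components, and $P\leq L$. For large $d$ we have $P\geq5$.

Divide the batches into \emph{excursions}. An excursion starts with a batch for which both players have drawn new strategies. It ends with the first batch after which both or neither are content. Until absorption, the excursions are independent and identically distributed. A \emph{spell} is a maximal run of batches after each of which the same single player is content. The length of an excursion is one plus the total length of its spells.

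Suppose that player $1$ is content with $f_1$ and player $2$ draws. At least $P-1$ strategies of player $2$ have a unique best response other than $f_1$. The same holds with the roles exchanged, so a spell has expected length at most $L/(P-1)$, whatever happened before it. A spell starts only when a player is content with a strategy just drawn. Given the past, this has probability at most $2/L$ in any batch. The expected length $\ell$ of an excursion thus satisfies
\[
\ell\leq1+\frac{2\ell}{P-1}.
\]
The same inequality holds for the excursion truncated at any finite length, so $\ell$ is finite. Hence $\ell\leq2$ and $\ell-1\leq5/P$.

The first batch of an excursion uses a given $f\in\cA$ with probability $L^{-2}$. Each later batch uses it with conditional probability at most $1/L$. An excursion therefore ends in $f$ with a probability between $L^{-2}$ and $L^{-2}+5/(PL)\leq6/(PL)$. It follows that absorption is certain, and that the final state lies in $\cB$ with probability at most
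\[
\frac{6|\cB|/(PL)}{P/L^2}=6\,\frac{|\cB|}{L}\Big(\frac LP\Big)^2\leq6\exp\Big(-Ke^{-d(\theta_1+o(1))}+O(d)Ke^{-d\theta}\Big),
\]
by \eqref{eq:compare}. For large $d$ this is at most $e^{-K/n}$.
\end{proof}

The algorithm is not practical: the proof shows that it needs at least $L/6$ batches on average. It does show that a search for mutual best responses, with no preference for high payoffs, can be enough to produce a cartel.

\section{Conclusion}
\label{sec:conclusion}

We have counted the absorbing states of Q-learning with fixed memory in games played in many markets. Patient players can sustain a continuum of payoffs in these games. Under the entropy condition and the other hypotheses of Theorems \ref{thm:sym} and \ref{thm:two}, however, almost all absorbing states are nearly efficient after almost all histories. In symmetric games they share the cartel profit equally. For such games, a learning procedure that converges to an absorbing state can avoid collusion only if its outcome is concentrated on a doubly exponentially small part of $\cA$, or if it starts play from atypical histories.

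Three questions remain open. The first is what happens when $J^*\geq\log k$. The number of cores in \eqref{eq:cores} is then no longer negligible, and we do not know whether efficiency persists. The second is the case of a single market with a fine price grid, where the fraction of forbidden continuations is not exponentially small and finer estimates are needed. The third is how far the basins of attraction of ordinary Q-learning are from uniform. The counts obtained here provide a reference against which that bias can be measured.

\newpage
\end{document}
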